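\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remarkx}[theorem]{Remark}
\newtheorem{examplex}[theorem]{Example}
\newenvironment{remark}{\begin{remarkx}}{\hfill$\diamond$\end{remarkx}}
\newenvironment{example}{\begin{examplex}}{\hfill$\diamond$\end{examplex}}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\Etr}{E^{\mathrm{trunc}}}
\newcommand{\Eth}{E^{\mathrm{thr}}}
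\DeclareMathOperator{\trunc}{trunc}
\DeclareMathOperator{\thr}{thr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{When can entries of a Bernstein function of a sparse matrix be dropped?
A critical exponent on lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If $A$ is sparse, Hermitian and positive semidefinite, the entries of $A^\alpha$,
$\alpha\in(0,1)$, obey a power law bound which is in general not summable. We ask
whether the small or the distant entries can nevertheless be set to zero with a
small error in the spectral norm. We consider all such matrices of norm at most one
that couple only neighboring points of a $\nu$-dimensional lattice, diagonal
neighbors included, with a bounded number of unknowns per point. On this class,
thresholding and truncation by graph distance both converge uniformly if and only
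if $\alpha>(\nu-1)/4$. In particular, neither converges uniformly for the square
root in three dimensions. We find the exact order of both worst-case errors, except
for thresholding at the critical exponent, where a logarithmic factor remains open.
For truncation we treat all Bernstein functions: it converges uniformly if and only
if the tail of the L\'evy measure is $o(t^{-(\nu-1)/4})$.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper is about the error made by setting entries of $f(A)$ to zero, where
$A\in\C^{n\times n}$ is a sparse Hermitian positive semidefinite matrix and $f$ is
a Bernstein function, for instance $f(z)=z^\alpha$ with $\alpha\in(0,1)$.
Schweitzer~\cite{Schweitzer} proved that, for $\|A\|_2\le1$,
\begin{equation}\label{eq:entrywise}
|[A^\alpha]_{ij}|\le C\,d(i,j)^{-2\alpha},
\end{equation}
where $d(i,j)\ge2$ is the geodesic distance in the graph of $A$. This doubled the
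exponent obtained for graph Laplacians in~\cite{BBDS}. Among the uses of decay
bounds, \cite{Schweitzer} lists the construction of sparse approximations. The two
usual constructions are \emph{truncation}, which discards the entries with
$d(i,j)>m$, and \emph{thresholding}, which discards those of modulus at most
$\eps$. Do they work for $A^\alpha$? That is, does the error in the spectral norm
tend to zero as $m\to\infty$ or $\eps\to0$, uniformly in $A$ and its size?

For exponential decay, which goes back to~\cite{DMS,BenziGolub}, such questions are
settled by summing the entrywise bound; see~\cite{BenziRazouk},
\cite[Section~6]{BBR} and, for graphs of polynomial growth,
\cite[Theorem~3.3]{FSS}. On a $\nu$-dimensional lattice the
bound~\eqref{eq:entrywise} is summable only for $\alpha>\nu/2$, so this approach
gives nothing for $\nu\ge2$. Polynomial approximation together with the
Cauchy--Schwarz inequality in each column, an argument familiar from spectral
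multiplier theory~\cite{DOS}, reaches $\alpha>\nu/4$. It is also known that
polynomials in $A$ and smoothly tapered matrices are good sparse approximations;
see~\cite{Bhatia,GK} for tapering. But these alter the entries that they retain.
We are not aware of earlier work that determines when the entries can simply be
dropped.

We show that for matrices that couple neighboring points of $\Z^\nu$, in the sense
of Section~\ref{subsec:lattice}, both rules converge uniformly exactly when
\[
\alpha>\frac{\nu-1}{4}.
\]
The worst-case truncation error has order $m^{(\nu-1)/2-2\alpha}$. The worst-case
thresholding error has order $\eps^{(4\alpha-\nu+1)/(4\alpha+\nu+1)}$ above the
critical exponent and $\eps^{(4\alpha-\nu+1)/(4\alpha+\nu-1)}$ below it, where it
therefore grows without bound as the tolerance is tightened. At the critical
exponent it lies between a constant and a multiple of $\log(1/\eps)$. For
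truncation we obtain a necessary and sufficient condition for all Bernstein
functions.

The critical value of $2\alpha$ is the critical index $(\nu-1)/2$ of
Bochner--Riesz means~\cite[Chapter~IX]{Stein}, and the failure of thresholding has
an analogue for trigonometric series~\cite{Temlyakov}. Our matrices have arbitrary
variable coefficients, so there is no symbol to work with. We use instead that the
block of $A$ which couples a cube to its complement has low rank. Approximate
preservation of such ranks by matrix functions is known~\cite{MasseiRobol}. The new
ingredient is one polynomial whose error inherits this property in the Frobenius
norm, for all blocks at once and without logarithmic loss
(Theorem~\ref{the:cut}).

Section~\ref{sec:basics} fixes the setting. The upper bounds are derived in
Section~\ref{sec:upper}. Section~\ref{sec:lower} constructs matrices for which they
are sharp and ends with the main result, Corollary~\ref{cor:main}.
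Section~\ref{sec:laplacian} shows that graph Laplacians have no critical exponent,
and Section~\ref{sec:conclusions} lists what remains open.

\section{Basics}\label{sec:basics}
We collect notation and some standard facts.

\subsection{Bernstein functions}
The Bernstein functions are the functions on $[0,\infty)$ of the form
\begin{equation}\label{eq:LK}
f(z)=f_0+f_1z+\int_0^\infty(1-e^{-tz})\dd\mu(t),
\end{equation}
where $f_0,f_1\ge0$ and the \emph{L\'evy measure} $\mu\ge0$ on $(0,\infty)$
satisfies $\int\min\{1,t\}\dd\mu(t)<\infty$; see~\cite{SSV}. They are nonnegative
and nondecreasing. We write $\bar\mu(t)=\mu([t,\infty))$. For $f(z)=z^\alpha$ one
has $f_0=f_1=0$ and $\bar\mu(t)=t^{-\alpha}/\Gamma(1-\alpha)$.

We call $h$ a \emph{mixture} if $h(z)=\int e^{-sz}\dd\eta(s)$ for a finite measure
$\eta\ge0$ on $[0,\infty)$. Then $0\le h(z)\le h(0)$ for $z\ge0$.

\subsection{Lattice matrices and dropping rules}\label{subsec:lattice}
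The graph $G(A)$ of a Hermitian matrix $A$ has an edge between $i\ne j$ if
$a_{ij}\neq0$, and $d(i,j)\in[0,\infty]$ is its geodesic distance. If $p$ is a
polynomial of degree less than $d(i,j)$, then $[p(A)]_{ij}=0$. We write $B_{X,Y}$
for the submatrix with rows $X$ and columns $Y$, $B_{X,:}$ for the rows $X$, $X^c$
for the complement of $X$, and $\circ$ for the entrywise product.

Let $\nu,b\ge1$ be integers. The class $\cA(\nu,b)$ consists of the Hermitian
matrices $A$ of any order with spectrum in $[0,1]$ whose indices $i$ can be placed
at points $x_i\in\Z^\nu$, at most $b$ at each point, so that
\[
a_{ij}=0\quad\text{whenever}\quad\delta(i,j):=\|x_i-x_j\|_\infty>1 .
\]
Note that $\delta(i,j)\le d(i,j)$. After scaling, $\cA(1,b)$ contains the positive
semidefinite matrices of bandwidth $b$, while $\cA(2,1)$ and $\cA(3,1)$ contain
those given by $9$-point and $27$-point stencils.

For $F=f(A)$, let $\trunc_mF$ arise from $F$ by zeroing the entries with
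$d(i,j)>m$, and $\thr_\eps F$ by zeroing those with $|F_{ij}|\le\eps$. The
worst-case errors are
\[
\Etr_f(m)=\sup_{A\in\cA(\nu,b)}\|f(A)-\trunc_mf(A)\|_2,\qquad
\Eth_f(\eps)=\sup_{A\in\cA(\nu,b)}\|f(A)-\thr_\eps f(A)\|_2 .
\]
We use the subscript $\alpha$ when $f(z)=z^\alpha$. Throughout, $\alpha\in(0,1)$ and
\[
\gamma=\frac{\nu-1}{2}.
\]
Positive constants $c,C$ may change from line to line. They, the constants implied
by $\asymp$, and the meaning of ``large'' and ``small'' depend only on $\nu$, $b$
and, in statements about $z^\alpha$, on $\alpha$.

\subsection{Tapering}
Let $\chi(y)=\min\{1,(2-|y|)_+\}$ and let $\Omega_m$ have the entries
$\prod_{r=1}^\nu\chi\bigl((x_i-x_j)_r/m\bigr)$. They lie in $[0,1]$, equal $1$ for
$\delta(i,j)\le m$ and vanish for $\delta(i,j)\ge2m$. This is the de la Vall\'ee
Poussin taper, and
\begin{equation}\label{eq:taper}
\|\Omega_m\circ B\|_2\le3^\nu\|B\|_2\quad\text{for all }B.
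\end{equation}
Indeed, $\chi(y)=2\Lambda(y/2)-\Lambda(y)$ with the positive definite function
$\Lambda(y)=(1-|y|)_+$. By Schur's theorem, entrywise multiplication by a positive
semidefinite matrix with unit diagonal does not increase the spectral norm.

\section{Error bounds for Bernstein functions of Hermitian matrices}\label{sec:upper}
Section~\ref{subsec:cut} contains an estimate that holds for every sparsity
pattern. It is specialized to lattices in Section~\ref{subsec:shells} and applied
to the two dropping rules in Section~\ref{subsec:rules}.

\subsection{The polynomial approximation error across a cut}\label{subsec:cut}
Let $X$ be an index set and $P$ the coordinate projector onto it. For Hermitian $B$
we have $\|BP-PB\|_F=\sqrt2\,\|B_{X,X^c}\|_F$. The product rule for commutators
therefore gives, for commuting Hermitian $B$ and $B'$,
\begin{equation}\label{eq:leibniz}
\|[BB']_{X,X^c}\|_F\le\|B\|_2\|B'_{X,X^c}\|_F+\|B'\|_2\|B_{X,X^c}\|_F .
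\end{equation}
The first lemma combines two known facts: inversion preserves the rank of an
off-diagonal block, and Lipschitz functions are Lipschitz in the Frobenius
norm~\cite{Kittaneh}.

\begin{lemma}\label{lem:lipschitz}
Let $A$ be Hermitian with spectrum in $[0,1]$ and let $r=\rank A_{X,X^c}$. If a
real function $g\in C^1[0,1]$ satisfies $|g'(z)|\le Kt/(1+tz)^2$ for some $t>0$,
then $\|g(A)_{X,X^c}\|_F\le\frac K2\sqrt r$. Moreover, every mixture $h$ satisfies
$\|h(A)_{X,X^c}\|_F\le h(0)\sqrt r$.
\end{lemma}
\begin{proof}
Let $B=(I+tA)^{-1}$. The block
$B_{X,X^c}=-t(I+tA_{X,X})^{-1}A_{X,X^c}B_{X^c,X^c}$ has rank at most $r$, and its
spectral norm is at most $\|B-\frac12I\|_2\le\frac12$. Hence
$\|B_{X,X^c}\|_F\le\frac12\sqrt r$. By assumption $g(A)=\tilde g(B)$, where
$\tilde g$ has Lipschitz constant at most $K$ on $[(1+t)^{-1},1]$. In an
orthonormal eigenbasis of $B$ with eigenvalues $\beta_k$, the commutators of $B$
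and of $g(A)$ with $P$ have the entries $(\beta_k-\beta_l)P_{kl}$ and
$(\tilde g(\beta_k)-\tilde g(\beta_l))P_{kl}$. This proves the first claim.

Since $(1+y)^2e^{-y}\le4/e<2$ for $y\ge0$, the first claim applies to
$g(z)=e^{-tz}$ with $K=2$. Integration gives the second claim.
\end{proof}

Next we write the interpolation error of a Bernstein function in terms of a mixture.

\begin{lemma}\label{lem:remainder}
Let $f$ be given by~\eqref{eq:LK}, let $z_1,\dots,z_J>0$ be not necessarily
distinct, and let $\omega(z)=\prod_{j=1}^J(1-z/z_j)$. Then $f=p-\omega h$ on
$[0,\infty)$, where $p$ is a real polynomial of degree less than $J$ and $h$ is a
mixture with $h(0)\le f(z_1)$. If $J\ge2$, then also
\begin{equation}\label{eq:mass}
h(0)\le\int_0^\infty\prod_{j=1}^J(1-e^{-tz_j})\dd\mu(t).
\end{equation}
\end{lemma}
\begin{proof}
For $\zeta>0$ and $s\ge0$,
\[
e^{-sz}=e^{-s\zeta}+\Bigl(1-\frac z\zeta\Bigr)\int_0^s\zeta e^{-\zeta(s-y)}e^{-yz}\dd y,
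\]
and the integral equals $1-e^{-s\zeta}$ at $z=0$. So if $g$ is a mixture whose
measure lives on $[0,t]$, then $g(z)=g(\zeta)+(1-z/\zeta)\tilde g(z)$, where
$\tilde g$ is a mixture of the same kind with
$\tilde g(0)\le(1-e^{-t\zeta})g(0)$. Starting from $e^{-tz}$ and taking
$\zeta=z_1,\dots,z_J$ in turn, we get
\[
1-e^{-tz}=p_t(z)-\omega(z)h_t(z),\qquad\deg p_t<J,\qquad
h_t(0)\le\prod_{j=1}^J(1-e^{-tz_j}),
\]
with a mixture $h_t$. For each $z\ge0$, both $1-e^{-tz}$ and $h_t(z)$ are
$\mu$-integrable, and hence so is $p_t(z)$. Integration gives the assertion for the
integral in~\eqref{eq:LK}. If $J\ge2$, we add $f_0+f_1z$ to $p$. If $J=1$, we add
$f_0+f_1z_1$ to $p$ and the constant $f_1z_1$ to $h$.
\end{proof}

We now choose nodes for which Lemma~\ref{lem:lipschitz} applies to $\omega$ with an
absolute constant $K$.

\begin{theorem}\label{the:cut}
Let $f$ be a Bernstein function and $m\ge1$ an integer. There are a real polynomial
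$p_m$ of degree less than $m$ and a number $\phi(m)\le f(100/m^2)$ with the
following property. For every Hermitian $A$ with spectrum in $[0,1]$ and every
index set $X$, the matrix $R_m=f(A)-p_m(A)$ satisfies
\begin{equation}\label{eq:cut}
\|R_m\|_2\le\phi(m),\qquad
\|[R_m]_{X,X^c}\|_F\le6\,\phi(m)\sqrt{\rank A_{X,X^c}} .
\end{equation}
In addition, for every integer $q$ with $1\le q\le m/5$,
\begin{equation}\label{eq:phi}
\phi(m)\le\int_0^\infty\min\Bigl\{1,\frac{100q^2t}{m^2}\Bigr\}^q\dd\mu(t).
\end{equation}
\end{theorem}
\begin{proof}
First let $m\ge5$. Put $k=\lfloor m/5\rfloor$ and $s=2k+1$, so that $m\le3s$. The
formula
\[
\kappa(\sin^2\vartheta)=\frac{\sin s\vartheta}{s\sin\vartheta}
\]
defines a polynomial $\kappa$ of degree $k$ with $\kappa(0)=1$ and with the zeros
\[
z_j=\sin^2(j\pi/s)\le100j^2/m^2,\qquad j=1,\dots,k.
\]
On $[0,1]$ we have $\kappa(z)^2\le\min\{1,1/(s^2z)\}\le2/(1+s^2z)$, and Markov's
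inequality gives $|\kappa'|\le2k^2\le s^2/2$. Thus $\omega=\kappa^5$ has degree at
most $m$, and
\[
|\omega(z)|\le1,\qquad|\omega'(z)|\le\frac{10s^2}{(1+s^2z)^2},\qquad z\in[0,1].
\]
For $m\le4$ take $\omega(z)=1-z$. It satisfies the same two inequalities with
$s=1$, and its zero is $z_1=1\le100/m^2$.

In both cases, apply Lemma~\ref{lem:remainder} to the zeros of $\omega$, counted
with multiplicity, and put $p_m=p$ and $\phi(m)=h(0)$. Then $\phi(m)\le f(100/m^2)$,
and~\eqref{eq:phi} follows by keeping only the factors belonging to
$z_1,\dots,z_q$ in~\eqref{eq:mass}. From $R_m=-\omega(A)h(A)$ we get
$\|R_m\|_2\le h(0)$. With $r=\rank A_{X,X^c}$, Lemma~\ref{lem:lipschitz}
and~\eqref{eq:leibniz} give $\|[R_m]_{X,X^c}\|_F\le h(0)\sqrt r+5h(0)\sqrt r$.
\end{proof}

We keep the notation $R_m$ and $\phi(m)$. Note that $[f(A)]_{ij}=[R_m]_{ij}$ if
$d(i,j)\ge m$, and that $\phi(m)\le100^\alpha m^{-2\alpha}$ for $f(z)=z^\alpha$. In
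particular, the first inequality in~\eqref{eq:cut} contains~\eqref{eq:entrywise}.

\subsection{Entries at comparable lattice distance}\label{subsec:shells}
The \emph{shell} of radius $\ell\ge1$ is the set of pairs $(i,j)$ with
$\ell\le\delta(i,j)<2\ell$. Tile $\Z^\nu$ by a regular grid of cubes with
$\ell^\nu$ points each, and identify a cube $Q$ with the set of indices placed in
it. If $B_{ij}=0$ for $\delta(i,j)\ge2\ell$, then the rows $Q$ of $B$ involve only
the columns in the union $Q^*$ of the $5^\nu$ cubes around $Q$. Summing
$\|(Bv)_Q\|_2^2\le\|B_{Q,:}\|_F^2\|v_{Q^*}\|_2^2$ over $Q$ gives
\begin{equation}\label{eq:blocks}
\|B\|_2\le5^{\nu/2}\max_Q\|B_{Q,:}\|_F .
\end{equation}
Unlike the spectral norm, the right-hand side can only decrease when entries are
deleted.

\begin{lemma}\label{lem:shell}
Let $A\in\cA(\nu,b)$ and let $\ell,m\ge1$ be integers. If $B$ is supported in the
shell of radius $\ell$ and $|B_{ij}|\le|[R_m]_{ij}|$ for all $i,j$, then
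\[
\|B\|_2\le C\ell^\gamma\phi(m)\qquad\text{and}\qquad
\|B\|_F^2\le72\,\nu\,\frac n\ell\,\phi(m)^2 .
\]
\end{lemma}
\begin{proof}
The shell does not meet $Q\times Q$, so~\eqref{eq:cut} gives
$\|B_{Q,:}\|_F^2\le36\phi(m)^2\rank A_{Q,Q^c}$. Only indices on the faces of $Q$
have nonzero rows in $A_{Q,Q^c}$, and there are at most $2\nu b\ell^{\nu-1}$ of
them. The first bound now follows from~\eqref{eq:blocks}. A given index lies on a
face for at most a fraction $2\nu/\ell$ of the translates of the tiling. Hence
$\sum_Q\rank A_{Q,Q^c}\le2\nu n/\ell$ for some translate, which gives the second
bound.
\end{proof}

The pairs with $\delta(i,j)=0$ form diagonal blocks of order at most $b$. A matrix
supported on these pairs and dominated in modulus by $B'$ has spectral norm at most
$\sqrt b\,\|B'\|_2$, since this bounds the Frobenius norm of each block.

\begin{remark}\label{rem:rms}
With $m=\ell$, the second bound gains a factor of order $\ell^{-1/2}$ over the
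estimate $\|B\|_F\le\sqrt n\,\|R_\ell\|_2$, which underlies
\cite[Theorem~3.9]{FSS}. For tridiagonal $A$ with spectrum in $[0,1]$ it reads
\[
\Bigl(\frac1{2n\ell}\sum_{\ell\le|i-j|<2\ell}|[A^\alpha]_{ij}|^2\Bigr)^{1/2}
\le6\cdot100^\alpha\,\ell^{-1-2\alpha}.
\]
So the quadratic decay found in~\cite[Section~4.2]{Schweitzer} for the square root
of the cycle Laplacian holds in the mean square sense for all these matrices. For
their individual entries, \eqref{eq:entrywise} cannot be improved; see
Lemma~\ref{lem:tridiag}(i).
\end{remark}

\subsection{Truncation and thresholding}\label{subsec:rules}
In this subsection, sums over $\ell$ run over the powers of two $1,2,4,\dots$

\begin{theorem}\label{the:trunc_upper}
For every Bernstein function $f$ and all $m\ge1$,
\[
\Etr_f(m)\le C\,m^\gamma\phi(m).
\]
\end{theorem}
\begin{proof}
The error is $E=f(A)-\trunc_mf(A)=R_m-\trunc_mR_m$, where truncation always refers
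to $G(A)$. The matrix $\trunc_mR_m$ is supported where $\delta(i,j)\le m$.
Splitting it into shells and the part with $\delta(i,j)=0$, we obtain from
Lemma~\ref{lem:shell}
\[
\|E\|_2\le C\phi(m)\sum_{\ell\le m}\ell^\gamma .
\]
This is the assertion if $\nu\ge2$, and also if $m<8$.

For $\nu=1$ and $m\ge8$ we have to remove a factor $\log m$. Since $\delta(i,j)>m$
implies $d(i,j)>m$, we have $E=(R_m-\Omega_m\circ R_m)+\Omega_m\circ E$. The first
term has norm at most $4\phi(m)$ by~\eqref{eq:taper}. By~\eqref{eq:blocks} with
$\ell=m$, it remains to show that $\|E_{Q,:}\|_F\le C\phi(m)$ for each interval $Q$
of $m$ points.

Let $k=\lfloor m/8\rfloor$. At most $3bm\le48bk$ nodes lie within geodesic distance
$m$ of $Q$. Let $Y\subseteq Q$ be the set of nodes whose row in $E$ is nonzero. As
$f(A)$ does not couple different components of $G(A)$, each $i\in Y$ has a node at
finite distance greater than $m$. The geodesic ball of radius $k$ around $i$ thus
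has more than $k$ nodes. Choose a maximal set of centers in $Y$ with mutual
distances greater than $2k$. Their balls of radius $k$ are disjoint, so there are
at most $48b$ centers, and their balls of radius $2k$ cover $Y$.

Around each center, one of the $k$ spheres of radius $2k,\dots,3k-1$ has at most
$48b$ nodes. The ball $X$ of that radius satisfies $\rank A_{X,X^c}\le48b$. Its
diameter is at most $m$, so $E_{X,X}=0$, and~\eqref{eq:cut} gives
$\|E_{X,:}\|_F^2\le36\cdot48b\,\phi(m)^2$. Summing over the centers yields
$\|E_{Q,:}\|_F\le288b\,\phi(m)$.
\end{proof}

\begin{theorem}\label{the:thr_upper}
For every Bernstein function $f$, every $\eps>0$ and every power of two $\ell_0$,
\begin{align}
\Eth_f(\eps)&\le C\Bigl(\eps\ell_0^\nu+\sum_{\ell\ge\ell_0}\ell^\gamma\phi(\ell)\Bigr),
\label{eq:thr1}\\
\Eth_f(\eps)&\le C\Bigl(f(1)+\sum_{\ell<\ell_0}\ell^\gamma\phi(\ell)
+\frac{\phi(\ell_0)^2}{\eps}\Bigr).\label{eq:thr2}
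\end{align}
In particular, for $\eps\le\frac12$,
\[
\Eth_\alpha(\eps)\le C\cdot\begin{cases}
\eps^{(2\alpha-\gamma)/(2\alpha+\gamma+1)}&\text{if }2\alpha>\gamma,\\
\log(1/\eps)&\text{if }2\alpha=\gamma,\\
\eps^{(2\alpha-\gamma)/(2\alpha+\gamma)}&\text{if }2\alpha<\gamma.
\end{cases}
\]
\end{theorem}
\begin{proof}
Let $F=f(A)$. On the shell of radius $\ell$ it agrees with $R_\ell$. By
Lemma~\ref{lem:shell}, any selection of its entries in this shell has spectral norm
at most $C\ell^\gamma\phi(\ell)$. We also use that the spectral norm of a Hermitian
matrix is at most its largest absolute row sum.

The dropped entries with $\delta(i,j)<\ell_0$ have absolute row sums at most
$b(2\ell_0)^\nu\eps$. The other dropped entries lie in the shells with
$\ell\ge\ell_0$. This proves~\eqref{eq:thr1}.

For~\eqref{eq:thr2} we bound the error by $f(1)+\|\thr_\eps F\|_2$. The retained
entries with $\delta(i,j)=0$ contribute at most $\sqrt b\,f(1)$, and those with
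$1\le\delta(i,j)<\ell_0$ contribute the sum over $\ell$. The retained entries with
$\delta(i,j)\ge\ell_0$ satisfy $|F_{ij}|\le|[R_{\ell_0}]_{ij}|^2/\eps$, so their
absolute row sums are at most $\phi(\ell_0)^2/\eps$.

For $z^\alpha$ with $2\alpha>\gamma$, use~\eqref{eq:thr1} with
$\ell_0\asymp\eps^{-1/(2\alpha+\gamma+1)}$ and note that $\nu=2\gamma+1$. For
$2\alpha\le\gamma$, use~\eqref{eq:thr2} with
$\ell_0\asymp\eps^{-1/(2\alpha+\gamma)}$.
\end{proof}

\section{Sharpness of the error bounds}\label{sec:lower}
We now construct real matrices in $\cA(\nu,1)\subseteq\cA(\nu,b)$ with large
errors. They consist of $N^{\nu-1}$ parallel chains of length proportional to $N$,
which are gradually rotated into each other. A block of $f(A)$ is then a multiple
of a prescribed orthogonal matrix. Dropping entries destroys the cancellation that
keeps the norm of this block small.

\subsection{Building blocks}
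Let $L_M$ be the Laplacian of the path with $M$ nodes. The chain with heavy ends in
part~(i) below is of the type used in~\cite{BauschCrosson}.

\begin{lemma}\label{lem:tridiag}
The following tridiagonal matrices $T$ have their spectrum in $[0,1]$.
\begin{itemize}
\item[(i)] Let $M\ge3$, $D=\diag(M,1,\dots,1,M)$ and
$T=\frac14D^{-1/2}L_MD^{-1/2}$. Then
$-[f(T)]_{1M}\ge\frac16\bar\mu(24M^2)$ for every Bernstein function $f$.
\item[(ii)] Let $M$ be large and $T=\frac14L_M$. Let $\cI$ and $\cJ$ consist of the
first and the last $\lfloor M/100\rfloor$ indices. Then there is
$\tau\ge cM^{-1-2\alpha}$ with $\tau\le-[T^\alpha]_{kl}\le\frac54\tau$ for all
$k\in\cI$, $l\in\cJ$.
\end{itemize}
\end{lemma}
\begin{proof}
The claim on the spectra follows from $0\preceq L_M\preceq4I$ and $D\succeq I$.

(i) The unit null vector $\psi=D^{1/2}\mathbf1/\sqrt{3M-2}$ of $T$ has
$\psi_1\psi_M\ge\frac13$. If $w=D^{1/2}y\ne0$ is real and orthogonal to $\psi$,
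then $y$ changes sign. Therefore
\[
\|w\|_2^2\le3M\max_ky_k^2\le3M^2\sum_k(y_{k+1}-y_k)^2=12M^2\,w^TTw .
\]
It follows that $[e^{-tT}]_{1M}\ge\frac13-e^{-t/(12M^2)}\ge\frac16$ for
$t\ge24M^2$. The off-diagonal entries of $T$ are nonpositive, so $e^{-tT}$ is
entrywise nonnegative for all $t\ge0$. Now use
$-[f(T)]_{1M}=\int[e^{-tT}]_{1M}\dd\mu(t)$.

(ii) For $j\ne0$, the $j$th Fourier coefficient of $|\sin(\vartheta/2)|^{2\alpha}$
is $-g_j$, where $g_j$ is a positive constant times
$\Gamma(|j|-\alpha)/\Gamma(|j|+1+\alpha)$; see~\cite[Theorem~1.1]{CRSTV}. Thus
$|j|^{1+2\alpha}g_j$ has a positive limit as $|j|\to\infty$. Extend vectors on the
path to $2M$-periodic sequences that are invariant under $k\mapsto1-k$. Then $T$
acts as the convolution with symbol $\sin^2(\vartheta/2)$. Its eigenvectors are
cosines, so $T^\alpha$ acts as the convolution with symbol
$|\sin(\vartheta/2)|^{2\alpha}$. Hence
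\[
-[T^\alpha]_{kl}=\sum_{r\in\Z}\bigl(g_{l-k+2rM}+g_{l+k-1+2rM}\bigr),\qquad k\ne l .
\]
For $k\in\cI$ and $l\in\cJ$, both subscripts are within $M/50$ of $(2r+1)M$. So all
these sums are at least $cM^{-1-2\alpha}$, and the quotient of any two of them is
at most $(1+o(1))(51/49)^3$. This is less than $\frac54$ for large $M$.
\end{proof}

Next we need an orthogonal matrix whose largest entries are numerous and have a
common sign. Let $N=3^r\ge3$ and identify $\{1,\dots,N\}$ with $\mathbb F_3^r$. The
Hartley matrix
\[
H_{aa'}=N^{-1/2}\Bigl(\cos\frac{2\pi\,a\cdot a'}3+\sin\frac{2\pi\,a\cdot a'}3\Bigr)
\]
is orthogonal. This follows from
$(\cos x+\sin x)(\cos y+\sin y)=\cos(x-y)+\sin(x+y)$ and the orthogonality of
characters. Let $\theta=(1+\sqrt3)/2$, and let $Z$ be the zero-one matrix that marks
the pairs with $a\cdot a'=2$.

\begin{lemma}\label{lem:orth}
Let $\nu\ge2$, $U=H^{\otimes(\nu-1)}$ and $\xi=\theta^{\nu-1}N^{-\gamma}$.
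\begin{itemize}
\item[(i)] The entries of $U$ have modulus $\xi$ on the support of
$Z^{\otimes(\nu-1)}$ and modulus at most $\xi/\theta$ elsewhere.
\item[(ii)] Let $U'$ arise from $U$ by zeroing the entries on that support. Then
$\|U'\|_2\ge cN^\gamma$ for large $N$.
\item[(iii)] $U=V_1\cdots V_{2N}$, where each $V_k$ is the $(\nu-1)$th Kronecker
power of a real orthogonal tridiagonal matrix of order $N$.
\end{itemize}
\end{lemma}
\begin{proof}
The entries of $\sqrt N H$ are $1$, $(\sqrt3-1)/2$ and $-\theta$ for
$a\cdot a'=0,1,2$, respectively. This gives (i) and
$U-U'=\pm\xi Z^{\otimes(\nu-1)}$. The matrix $Z$ contains $N(N-1)/3$ ones, so
$\|Z\|_2\ge(N-1)/3\ge2N/9$. Hence
$\|U'\|_2\ge(2\theta/9)^{\nu-1}N^\gamma-1$, which gives (ii).

For (iii) we use the Givens ordering of Sameh and Kuck~\cite{SamehKuck}. It
annihilates the entry $(i,j)$ of $H$, $i>j$, in step $N-i+2j-1$ by a rotation of
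the rows $i-1$ and $i$. The rotations of one step act on disjoint pairs of rows, so
they form a tridiagonal matrix, and they preserve the zeros created earlier. After
$2N-3$ steps the matrix is triangular and orthogonal, hence diagonal. Padding with
identities writes $H$ as a product of $2N$ orthogonal tridiagonal matrices. Now
take Kronecker powers.
\end{proof}

We combine the two ingredients by the change of basis from Kitaev's
circuit-to-Hamiltonian construction~\cite{KSV}. Let $T$ be one of the matrices in
Lemma~\ref{lem:tridiag}, and let $G_2,\dots,G_M$ be real orthogonal matrices of
order $N^{\nu-1}$. Put $W_1=I$, $W_k=G_2\cdots G_k$, $W=\diag(W_1,\dots,W_M)$ and
\begin{equation}\label{eq:lift}
A=W^T(T\otimes I)W .
\end{equation}
Then $A$ has its spectrum in $[0,1]$ and is block tridiagonal. Its diagonal blocks
are multiples of $I$, and its block $(k-1,k)$ is a multiple of $G_k$. Moreover,
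\begin{equation}\label{eq:lift_blocks}
\text{block $(k,l)$ of }f(A)\ =\ [f(T)]_{kl}\,G_{k+1}\cdots G_l\qquad\text{for }k<l .
\end{equation}

\subsection{A lower bound for thresholding}

\begin{theorem}\label{the:thr_lower}
For small $\eps$,
\[
\Eth_\alpha(\eps)\ge c\,\max\bigl\{\eps^{(2\alpha-\gamma)/(2\alpha+\gamma+1)},\
\eps^{(2\alpha-\gamma)/(2\alpha+\gamma)}\bigr\}.
\]
\end{theorem}
\begin{proof}
Let $N$ be a large power of three, $M=4N$ and $\beta\in\{0,1\}$.
Lemma~\ref{lem:tridiag} provides $T$, a number $\tau\ge cN^{-\beta-2\alpha}$, and
sets $\cI\subseteq\{1,\dots,N\}$ and $\cJ\subseteq\{3N+1,\dots,4N\}$ with at least
$cN^\beta$ elements each, such that $\tau\le-[T^\alpha]_{kl}\le\frac54\tau$ on
$\cI\times\cJ$. For $\beta=1$ this is part~(ii). For $\beta=0$ it is part~(i) with
$\cI=\{1\}$, $\cJ=\{M\}$ and $\tau=-[T^\alpha]_{1M}$. In both cases
$\|[T^\alpha]_{\cI,\cJ}\|_2\ge c\tau N^\beta$.

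Let $\nu\ge2$. Define $A$ by~\eqref{eq:lift} with $G_{N+k}=V_k$ for
$k=1,\dots,2N$ and $G_k=I$ otherwise. Place the index
$\ba\in\{1,\dots,N\}^{\nu-1}$ of block $k$ at the point $(k,\ba)$. By
Lemma~\ref{lem:orth}(iii), $A\in\cA(\nu,1)$. By~\eqref{eq:lift_blocks},
$[T^\alpha]_{\cI,\cJ}\otimes U$ is a submatrix of $A^\alpha$. Put
$\eps_0=0.95\,\tau\xi$. Since $5/(4\theta)<0.95<1$, thresholding at $\eps_0$
discards exactly the part $[T^\alpha]_{\cI,\cJ}\otimes U'$ of this submatrix. If
$\nu=1$, take $A=T$ and $\eps_0=2\tau$, so that all of $[T^\alpha]_{\cI,\cJ}$ is
discarded. For every $\nu$ we obtain
\[
\eps_0\asymp\tau N^{-\gamma},\qquad
\|A^\alpha-\thr_{\eps_0}A^\alpha\|_2\ge c\,\tau N^{\beta+\gamma}.
\]

For $\eps\le\eps_0$, the matrix $(\eps/\eps_0)^{1/\alpha}A$ also belongs to
$\cA(\nu,1)$. Its error at tolerance $\eps$ is $\eps/\eps_0$ times the error above.
Hence there is a constant $c'>0$ such that
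\[
\Eth_\alpha(\eps)\ge c\,\eps N^{\beta+2\gamma}\qquad\text{whenever }
\eps\le c'N^{-(\beta+2\alpha+\gamma)} .
\]
The largest admissible $N$ has order $\eps^{-1/(\beta+2\alpha+\gamma)}$ and gives
$\Eth_\alpha(\eps)\ge c\,\eps^{(2\alpha-\gamma)/(\beta+2\alpha+\gamma)}$.
\end{proof}

\subsection{A lower bound for truncation}
For truncation, the pattern $Z^{\otimes(\nu-1)}$ has to be singled out by the
geodesic distance. We achieve this with additional edges of negligible weight.

\begin{theorem}\label{the:trunc_lower}
For every Bernstein function $f$ and all large $m$,
\[
\Etr_f(m)\ge c\,m^\gamma\,\bar\mu(25m^2).
\]
\end{theorem}
\begin{proof}
Let $T$ be the matrix of Lemma~\ref{lem:tridiag}(i) with $M=m+3$. For large $m$ we
have $|[f(T)]_{1M}|\ge\frac16\bar\mu(25m^2)$. If $\nu=1$, take $A=T$, for which
this entry is discarded. Now let $\nu\ge2$, and let $N$ be the largest power of
three with $11N\le m$.

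\emph{Placement.} Take $3N$ symbols $u_a,s_a,v_a$, $a=1,\dots,N$. An
\emph{arrangement} is a bijection from the symbols to $\{1,\dots,3N\}$, and a
\emph{step} exchanges some disjoint pairs of neighboring symbols, possibly none. By
odd-even transposition sorting~\cite[Section~5.3.4]{Knuth}, any arrangement can be
reached from any other in $3N$ steps. Consider the arrangements
\begin{align*}
\text{(I)}\quad&u_1,s_1,v_1,\ u_2,s_2,v_2,\ \dots,\ u_N,s_N,v_N,\\
\text{(II)}\quad&u_1,\dots,u_N,\ v_1,\dots,v_N,\ s_1,\dots,s_N,\\
\text{(III)}\quad&v_1,\dots,v_N,\ u_1,\dots,u_N,\ s_1,\dots,s_N.
\end{align*}
Let $\sigma_0,\dots,\sigma_m$ lead from (I) to (II) and on to (III), rest there for
$m-9N\ge2N$ steps, and return to (I). Any two symbols $u_a$ and $v_{a'}$ change
their order between (II) and (III). Fix a step $k=k(a,a')$ in which they are
exchanged, so that $\sigma_{k-1}(u_a)=\sigma_k(v_{a'})$.

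The nodes are the pairs $(k,\bw)$, where $0\le k\le m$ and $\bw$ is a
$(\nu-1)$-tuple of symbols. They are placed at the distinct points
$(k,\sigma_k(w_1),\dots,\sigma_k(w_{\nu-1}))$. We write
$u_\ba=(u_{a_1},\dots,u_{a_{\nu-1}})$, and likewise $s_\ba$ and $v_\ba$.

\emph{The main matrix.} Define $A_0$ by~\eqref{eq:lift} on the $m+3$ blocks of nodes
\[
(0,u_\ba)_\ba,\quad(0,s_\ba)_\ba,\quad(1,s_\ba)_\ba,\quad\dots,\quad
(m,s_\ba)_\ba,\quad(m,v_\ba)_\ba,
\]
and extend it by zero to the other nodes. The matrices $G_k$ are
$V_1,\dots,V_{2N}$ in the first $2N$ resting steps and $I$ otherwise. Then $A_0$
couples only neighboring points. Indeed, a symbol moves by at most one position per
step, $s_a$ is adjacent to $u_a$ and $v_a$ in (I), and $s_1,\dots,s_N$ are
consecutive in (III). By~\eqref{eq:lift_blocks}, the block $(1,M)$ of $f(A_0)$ is
$[f(T)]_{1M}U$.

\emph{Auxiliary edges.} Let $\bw$ and $\bw'$ contain none of the symbols $s_a$.
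Join $(k-1,\bw)$ to $(k,\bw')$ if, in every component $r$, either $w'_r=w_r$ or
\[
(w_r,w_r')=(u_a,v_{a'})\quad\text{with}\quad Z_{aa'}=1\ \text{ and }\ k=k(a,a').
\]
These edges join neighboring points, and none of them is an edge of $G(A_0)$. Let
$L$ be their Laplacian and put $A_\eta=(1-\eta)A_0+\eta L/\|L\|_2$ for $0<\eta<1$.
Then $A_\eta\in\cA(\nu,1)$, and its graph does not depend on $\eta$.

A path of length at most $m$ from $(0,u_\ba)$ to $(m,v_\bc)$ must increase $k$
along every edge. The only edges between the nodes $(k,s_{\ba'})$ and the other
nodes keep $k$ fixed. So the path consists of auxiliary edges. Along these, each
component can change only once, from $u_{a_r}$ to $v_{c_r}$, and it can do so
independently of the other components precisely when $Z_{a_rc_r}=1$. Thus
\[
d\bigl((0,u_\ba),(m,v_\bc)\bigr)\le m\quad\Longleftrightarrow\quad
[Z^{\otimes(\nu-1)}]_{\ba\bc}=1 .
\]
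As $\eta\to0$, the block $(1,M)$ of $f(A_\eta)-\trunc_mf(A_\eta)$ therefore tends
to $[f(T)]_{1M}U'$. Lemma~\ref{lem:orth}(ii) and $N>m/33$ complete the proof.
\end{proof}

\subsection{The critical exponent}

\begin{corollary}\label{cor:main}
Let $\nu,b\ge1$ and consider the class $\cA(\nu,b)$.
\begin{itemize}
\item[(i)] A Bernstein function $f$ satisfies $\Etr_f(m)\to0$ as $m\to\infty$ if
and only if $\bar\mu(t)=o(t^{-(\nu-1)/4})$ as $t\to\infty$.
\item[(ii)] For $\alpha\in(0,1)$ and large $m$,
$\Etr_\alpha(m)\asymp m^{(\nu-1)/2-2\alpha}$.
\item[(iii)] For $\alpha\in(0,1)$ and small $\eps$,
\[
\Eth_\alpha(\eps)\asymp\begin{cases}
\eps^{\frac{4\alpha-\nu+1}{4\alpha+\nu+1}}&\text{if }\alpha>(\nu-1)/4,\\[2pt]
\eps^{\frac{4\alpha-\nu+1}{4\alpha+\nu-1}}&\text{if }\alpha<(\nu-1)/4,
\end{cases}
\]
and $c\le\Eth_\alpha(\eps)\le C\log(1/\eps)$ if $\alpha=(\nu-1)/4$.
\end{itemize}
In particular, each of the two rules converges uniformly for $z^\alpha$ if and only
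if $\alpha>(\nu-1)/4$.
\end{corollary}
\begin{proof}
Part (ii) follows from Theorems~\ref{the:trunc_upper} and~\ref{the:trunc_lower},
and part (iii) from Theorems~\ref{the:thr_upper} and~\ref{the:thr_lower}. The
condition in (i) is necessary by Theorem~\ref{the:trunc_lower} and the monotonicity
of $\bar\mu$. Conversely, assume that it holds. By Theorem~\ref{the:trunc_upper}
and~\eqref{eq:phi} with $q=\nu$,
\[
\Etr_f(m)\le Cm^\gamma\int_0^\infty\min\{1,t/m^2\}^\nu\dd\mu(t),\qquad m\ge5\nu .
\]
The interval $(0,1)$ contributes $O(m^{\gamma-2\nu})$, so we may assume that $\mu$
lives on $[1,\infty)$. Then $g(t)=t^{\gamma/2}\bar\mu(t)$ is bounded and tends to
zero at infinity. By Fubini's theorem the right-hand side equals
$C\nu\int_0^1y^{\nu-1-\gamma/2}g(ym^2)\dd y$, which tends to zero by dominated
convergence.
\end{proof}

\begin{example}
For the two exponents used in the experiments of~\cite{Schweitzer}, the worst-case
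errors have the following orders. An asterisk stands for a quantity between $c$ and
$C\log(1/\eps)$.
\[
\begin{array}{c|cc|cc}
 &\Etr_{1/2}(m)&\Eth_{1/2}(\eps)&\Etr_{1/4}(m)&\Eth_{1/4}(\eps)\\[2pt]\hline
\nu=1&m^{-1}&\eps^{1/2}&m^{-1/2}&\eps^{1/3}\\
\nu=2&m^{-1/2}&\eps^{1/5}&1&*\\
\nu=3&1&*&m^{1/2}&\eps^{-1/3}
\end{array}
\]
For $\nu\ge5$, neither rule converges uniformly for any $\alpha\in(0,1)$.
\end{example}

\begin{remark}\label{rem:taper}
The failure is caused by the abrupt cutoff. The matrices $f(A)$ and $R_m$ agree
wherever the entries of $\Omega_m$ differ from one. So~\eqref{eq:taper} gives the
standard estimate
\begin{equation}\label{eq:tapered}
\|f(A)-\Omega_m\circ f(A)\|_2\le(1+3^\nu)\,\phi(m),\qquad A\in\cA(\nu,b).
\end{equation}
Tapering $A^\alpha$ thus has error $O(m^{-2\alpha})$ in every dimension, with
$O(m^\nu)$ nonzero entries per row.
\end{remark}

\section{The case of the fractional graph Laplacian}\label{sec:laplacian}
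For $\nu\ge2$, the examples of Section~\ref{sec:lower} rely on cancellation. If
$L_G$ is the Laplacian of an undirected graph with nonnegative weights, then
$e^{-tL_G}$ is entrywise nonnegative, and by~\eqref{eq:LK} the off-diagonal entries
of $L_G^\alpha$ are nonpositive. For comparison, we record by elementary arguments
that there is then no critical exponent.

\begin{proposition}\label{pro:laplacian}
Let $\alpha\in(0,1)$.
\begin{itemize}
\item[(i)] If all weighted degrees of $G$ are at most $\Delta$, then for $m\ge1$
\[
\|L_G^\alpha-\trunc_mL_G^\alpha\|_2\le\Delta^\alpha\prod_{k=1}^m\Bigl(1-\frac\alpha k\Bigr).
\]
For no $m$ can the product be replaced by a smaller number independent of $G$ and
$\Delta$, even for unweighted graphs.
\item[(ii)] If $L_G\in\cA(\nu,b)$, then
$\|L_G^\alpha-\thr_\eps L_G^\alpha\|_2\le C\eps^{2\alpha/(2\alpha+\nu)}$ for
$\eps\le1$.
\end{itemize}
\end{proposition}
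\begin{proof}
(i) The matrix $S=I-L_G/\Delta$ is symmetric and stochastic. The binomial series
gives
\[
L_G^\alpha=\Delta^\alpha\Bigl(I-\sum_{k\ge1}\beta_kS^k\Bigr),\qquad
\beta_k=(-1)^{k-1}\binom\alpha k>0,\qquad
\sum_{k>m}\beta_k=\prod_{k=1}^m\Bigl(1-\frac\alpha k\Bigr).
\]
Only the terms with $k>m$ contribute to entries with $d(i,j)>m$, and the bound
follows by taking row sums. On the hypercube of dimension $\Delta$, the error
matrix is nonpositive with constant row sums. Its norm is therefore
$\Delta^\alpha\sum_{k>m}\beta_k\pi_k$, where $\pi_k$ is the probability that the
simple random walk is at distance greater than $m$ from its start after $k$ steps.
For each $k>m$ we have $\pi_k\ge\prod_{j<k}(1-j/\Delta)_+\to1$ as
$\Delta\to\infty$.

(ii) The dropped entries with $\delta(i,j)<2m$ contribute at most $b(4m)^\nu\eps$.
The others are dominated in modulus by the entries of the nonpositive matrix
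$L_G^\alpha-\Omega_m\circ L_G^\alpha$. The spectral norm is monotone on nonnegative
matrices, so by~\eqref{eq:tapered} they contribute at most $Cm^{-2\alpha}$. Take
$m=\lceil\eps^{-1/(2\alpha+\nu)}\rceil$.
\end{proof}

The product in (i) behaves like $m^{-\alpha}/\Gamma(1-\alpha)$. Over all graphs,
the truncation error relative to $\Delta^\alpha$ thus has the exponent $\alpha$ of
the entrywise bound in~\cite{BBDS}. The doubled exponent in~\eqref{eq:entrywise}
does not carry over to the spectral norm.

\section{Conclusions}\label{sec:conclusions}
Power law decay of the entries of $A^\alpha$ does not by itself justify dropping
them. On the lattice classes $\cA(\nu,b)$, truncation and thresholding converge
uniformly exactly when $\alpha>(\nu-1)/4$, and for a general Bernstein function the
tail of the L\'evy measure decides whether truncation does. Tapering converges for
every $\alpha$, and so do both dropping rules on the graph Laplacians in these
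classes.

Two points remain open. At the critical exponent we have shown that thresholding
does not converge uniformly, but not whether its error stays bounded. Also, for
$\nu\ge2$ our lower bounds use variable coefficients and diagonal neighbors. The
upper bounds cover constant coefficients and $(2\nu+1)$-point stencils, but we have
not determined the worst case within these smaller classes.

\end{document}
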